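# GENERALIZED TIKHONOV REGULARIZATION: A SHORT PROOF OF THE SELECTION THEOREM AND OF ITS ASYMPTOTIC DEVELOPMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Mentagui concerns relatively compact sequences of $o(\epsilon_k)$-minimizers of $f+\epsilon_kg+h_k$, where $f,g$ are lower semicontinuous and $h_k$ is within $o(\epsilon_k)$ of its infimum at each minimizer of $f$. It states that their cluster points minimize $g$ over the minimizers of $f$, and it develops the optimal values to first order. We prove the full theorem from one increasing open cover and one chain of inequalities, without extracting subsequences. We also give a short proof of the companion theorem for saddle functions, under its original hypotheses.

2020 *Mathematics Subject Classification:* 49J45, 49K40, 90C31.

*Key words:* Tikhonov regularization, selection of minimizers, asymptotic developments, penalty inequality, saddle functions.

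## 1. Introduction

When a function $f$ has many minimizers, or unstable ones, the method of Tikhonov [10] replaces it by $f+\epsilon g$ with $\epsilon>0$ small. One then asks which minimizers of $f$ are reached as $\epsilon\to0$, and how the optimal value depends on $\epsilon$. Under compactness and semicontinuity assumptions, the limits minimize $g$ over $\operatorname{argmin}f$, and this second minimum is the coefficient of $\epsilon$ in the optimal value. This is the viscosity selection principle studied by Attouch [2]. It is closely related to the developments by $\Gamma$-convergence of Anzellotti and Baldo [1] and to the penalization lemma of Crandall, Ishii and Lions [4, Proposition 3.7]. For derivatives of saddle values see Mills [8] and Correa and Seeger [3]. For recent explicit rates in $\mathbb R^n$ under error bounds see [9].

Mentagui [7, Theorem 3.2] proved the principle in a Hausdorff space for approximate minimizers of $f+\epsilon_kg+h_k$. There $g$ may change sign, while $h_k$ has no regularity and is controlled from above only on $\operatorname{argmin}f$. He also obtained a version for saddle functions [7, Theorem 10.2].

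Our aim is to simplify the proofs. The usual argument, followed in [7], passes twice through the same estimate. The first pass shows that $g(z_k)$ is bounded along the approximate minimizers $z_k$ and that $f(z_k)\to\min f$. The cluster points of $(z_k)_k$ are then identified, and a further compactness argument shows that $(g(z_k))_k$ has a single cluster value. The second pass inserts this limit into the estimate to obtain the rates for $f(z_k)$ and for $h_k(z_k)$.

We replace these steps by an inequality between $f$ and $g$ which involves neither $k$ nor $h_k$. It gives both rates and the limit of $g(z_k)$ at once, for the whole sequence. No preliminary convergence is needed, and the assertion about cluster points becomes a consequence rather than a tool.

The theorems are Mentagui's, and the two devices that we combine are classical. The inequality is a nonlinear form of the lemma of Finsler [6] and Debreu [5], obtained by the covering argument of Dini's theorem. Keeping half of the penalty term in reserve is the device of [4, Proposition 3.7]. That proposition already gives a very short proof when $h_k=0$, but its argument does not suffice for general $h_k$ (Remark 3.3).

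Section 2 fixes the notation. Section 3 proves the main theorem. Section 4 treats saddle functions by a separate argument, which does use cluster points and reduces all the developments to the limit of one scalar quantity.

## 2. Notations and preliminaries

We write lsc and usc for lower and upper semicontinuous. A sequence, or a family indexed by $\epsilon\to0$, is *relatively compact* if it lies in a compact set. It then has a cluster point. Asymptotic statements concern large $k$ or small $\epsilon$, and the terms $o(\cdot)$ need not be uniform in the points held fixed.

We use two elementary facts. A real-valued lsc function is bounded below on every compact set. If $\varphi$ is lsc and $\bar z$ is a cluster point of a sequence or family $(z_k)_k$, then

$$\varphi(\bar z)\le\limsup\varphi(z_k).\tag{2.1}$$

A point $(a,b)\in P\times Q$ is a *saddle point* of $\varphi$ on $P\times Q$ if $\varphi(a,y)\le\varphi(a,b)\le\varphi(x,b)$ for all $(x,y)\in P\times Q$.

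## 3. Generalized regularizations of minimization problems

Let $C$ be a closed subset of a Hausdorff space $X$, and let $f:X\to\mathbb R\cup\{+\infty\}$ and $g:X\to\mathbb R$ be lsc. Assume that $m=\inf_Cf$ is finite and that $S=\operatorname{argmin}(f,C)$ is nonempty. Let $h_k:X\to\mathbb R$ be functions with $r_k=\inf_Ch_k$ finite, and let $\epsilon_k>0$ tend to $0$. Put

$$F_k=f+\epsilon_kg+h_k,\qquad \mu=\inf_Sg.$$

**Theorem 3.1** ([7, Theorem 3.2]). *Assume that $i_k=\inf_CF_k$ is finite for every $k$, that $(z_k)_k$ is a relatively compact sequence in $C$, and that*

$$F_k(z_k)-i_k=o(\epsilon_k),\qquad h_k(s)-r_k=o(\epsilon_k)\quad\text{for each }s\in S.\tag{3.1}$$

*Then:*

(1) *every cluster point $\bar z$ of $(z_k)_k$ belongs to $\operatorname{argmin}(g,S)$; in particular $\mu=\min_Sg$;*

(2) *$f(z_k)\to f(\bar z)=m$ and $g(z_k)\to g(\bar z)=\mu$;*

(3) *$f(z_k)-m=o(\epsilon_k)$, and each of $F_k(z_k)$ and $i_k$ has both developments*

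$$m+\epsilon_k\mu+\inf_Ch_k+o(\epsilon_k)\qquad\text{and}\qquad m+\epsilon_k\mu+\inf_Sh_k+o(\epsilon_k).$$

**Proof.** Put $p_k=(f(z_k)-m)/\epsilon_k\ge0$ and $q_k=(h_k(z_k)-r_k)/\epsilon_k\ge0$, so that

$$F_k(z_k)=m+r_k+\epsilon_k\big(g(z_k)+p_k+q_k\big).\tag{3.2}$$

For each $s\in S$, (3.1) gives $F_k(z_k)\le F_k(s)+o(\epsilon_k)=m+r_k+\epsilon_kg(s)+o(\epsilon_k)$. Hence

$$\limsup\big(g(z_k)+p_k+q_k\big)\le\mu.\tag{3.3}$$

Let $K\subseteq C$ be a compact set containing the sequence. As $g$ is bounded below on $K$, (3.3) shows that $\mu$ is finite.

Fix $\eta>0$. For some integer $n\ge1$,

$$g+n(f-m)>\mu-\eta\quad\text{on }K.\tag{3.4}$$

Indeed, the subsets of $K$ on which this inequality holds are open in $K$ and increase with $n$. They cover $K$, because $g\ge\mu$ on $S$ and $f>m$ on $K\setminus S$. So one of them is $K$.

For large $k$ we have $n\epsilon_k\le\frac12$, and (3.4) and (3.3) give

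$$\mu-\eta<g(z_k)+\tfrac12p_k\le g(z_k)+p_k+q_k<\mu+\eta.$$

The two middle terms differ by $\frac12p_k+q_k$, which is therefore less than $2\eta$. Since $\eta$ is arbitrary,

$$p_k\to0,\qquad q_k\to0,\qquad g(z_k)\to\mu.$$

In particular $f(z_k)=m+o(\epsilon_k)$. Every cluster point $\bar z$ lies in $C$ and, by (2.1), satisfies $f(\bar z)\le m$ and $g(\bar z)\le\mu$. This proves (1) and (2). Identity (3.2) is now the first development of $F_k(z_k)$. The other three follow from (3.1), since $i_k=F_k(z_k)+o(\epsilon_k)$ and $r_k\le\inf_Sh_k\le h_k(s)=r_k+o(\epsilon_k)$ for any fixed $s\in S$. □

The next two remarks comment on the proof and are not needed for it.

**Remark 3.2.** Inequality (3.4) is exactly what the development requires. Discard all topological assumptions and suppose that $\mu$ is finite. If for each $\eta>0$ some $n$ satisfies (3.4) on a set containing $(z_k)_k$, the proof still gives $g(z_k)\to\mu$ and assertion (3). Conversely, suppose that $\inf_C(f+\epsilon_kg)=m+\epsilon_k\mu+o(\epsilon_k)$. Then $g+(f-m)/\epsilon_k>\mu-\eta$ on $C$ for some $k$, so (3.4) holds on all of $C$ with any $n\ge1/\epsilon_k$.

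**Remark 3.3.** For $h_k=0$, the argument of [4] uses the monotonicity of $\lambda\mapsto\inf_C(g+\lambda(f-m))$, and it needs only one cluster point in place of relative compactness. This is no longer enough when $h_k$ is present.

Take $X=C=\{0,1,2,\dots\}$ with the discrete topology and $\epsilon_k=1/k$. Let $f(0)=g(0)=0$, and let $f(j)=j^{-2}$, $g(j)=-1$ for $j\ge1$. For odd $k$ put $h_k=0$ and $z_k=k$. For even $k$ put $h_k=-\epsilon_kg$ and $z_k=0$. All hypotheses of Theorem 3.1 hold except relative compactness, and $0$ is a cluster point. Yet $m=r_k=0$, while $g(z_k)$ and $i_k/\epsilon_k$ alternate between $-1$ and $0$. Thus (2) and (3) fail.

## 4. Generalized regularizations of saddle functions

Let $X,Y$ be Hausdorff spaces. Let $f:X\times Y\to[-\infty,+\infty]$ and $g:X\times Y\to\mathbb R$ be lsc in the first variable and usc in the second. Assume that the set $S$ of saddle points of $f$ on $X\times Y$ is nonempty.

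Any two saddle points satisfy $f(a,b)\le f(a',b)\le f(a',b')$, so $f$ has a constant value $v$ on $S$. Consequently $S=A\times B$, where

$$A=\{x\mid f(x,y)\le v\ \ \forall y\in Y\},\qquad B=\{y\mid f(x,y)\ge v\ \ \forall x\in X\}.$$

Let $h_\epsilon:X\times Y\to\mathbb R$, let $a_\epsilon>0$ tend to $0$ as $\epsilon\to0$, and put $F_\epsilon=f+a_\epsilon g+h_\epsilon$. Write

$$h^1_\epsilon=\sup_y\inf_xh_\epsilon,\quad h^2_\epsilon=\inf_x\sup_yh_\epsilon,\quad F^1_\epsilon=\sup_y\inf_xF_\epsilon,\quad F^2_\epsilon=\inf_x\sup_yF_\epsilon.$$

**Theorem 4.1** ([7, Theorem 10.2]). *Let $(x_\epsilon,y_\epsilon)_\epsilon$ be relatively compact. Assume that, for every $(x,y)\in X\times Y$, the numbers*

$$\alpha_\epsilon=\sup_YF_\epsilon(x_\epsilon,\cdot),\quad\beta_\epsilon=\inf_XF_\epsilon(\cdot,y_\epsilon),\quad\gamma_\epsilon(x)=\sup_Yh_\epsilon(x,\cdot),\quad\delta_\epsilon(y)=\inf_Xh_\epsilon(\cdot,y)$$

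*are finite for small $\epsilon$ and satisfy*

$$\alpha_\epsilon-\beta_\epsilon=o(a_\epsilon),\qquad\gamma_\epsilon(x)-\delta_\epsilon(y)=o(a_\epsilon).\tag{4.1}$$

*Then, for every cluster point $(\bar x,\bar y)$ of $(x_\epsilon,y_\epsilon)_\epsilon$:*

(i) *$(\bar x,\bar y)$ is a saddle point of $f$ on $X\times Y$ and of $g$ on $S$;*

(ii) *$g(x_\epsilon,\bar y)$ and $g(\bar x,y_\epsilon)$ tend to $g(\bar x,\bar y)$, and both $f(x_\epsilon,\bar y)$ and $f(\bar x,y_\epsilon)$ equal $f(\bar x,\bar y)+o(a_\epsilon)$;*

(iii) *$h^2_\epsilon-h^1_\epsilon$ and $F^2_\epsilon-F^1_\epsilon$ are $o(a_\epsilon)$, and for every $\lambda\in\mathbb R$ each of $F_\epsilon(x_\epsilon,y_\epsilon)$, $F^1_\epsilon$, $F^2_\epsilon$ has the development*

$$f(\bar x,\bar y)+a_\epsilon g(\bar x,\bar y)+\lambda h^1_\epsilon+(1-\lambda)h^2_\epsilon+o(a_\epsilon).$$

**Proof.** *Step 1: reduction.* The value $v$ is finite. Indeed, for $(a,b)\in S$, the finiteness of $\beta_\epsilon$ and $\alpha_\epsilon$ gives $-\infty<f(a,y_\epsilon)\le v\le f(x_\epsilon,b)<+\infty$.

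Since $\sup\inf\le\inf\sup$, the numbers $F_\epsilon(x_\epsilon,y_\epsilon)$, $F^1_\epsilon$, $F^2_\epsilon$ lie in $[\beta_\epsilon,\alpha_\epsilon]$, and $h^1_\epsilon$, $h^2_\epsilon$ lie in $[\delta_\epsilon(y),\gamma_\epsilon(x)]$. Both intervals have length $o(a_\epsilon)$ by (4.1). So (iii) will follow from (i) once we show that

$$w_\epsilon:=\frac{\alpha_\epsilon-v-h^1_\epsilon}{a_\epsilon}\longrightarrow w:=g(\bar x,\bar y).$$

For fixed $(x,y)\in X\times Y$ we have

$$f(x_\epsilon,y)+a_\epsilon g(x_\epsilon,y)+\delta_\epsilon(y)\le\alpha_\epsilon,\qquad \beta_\epsilon\le f(x,y_\epsilon)+a_\epsilon g(x,y_\epsilon)+\gamma_\epsilon(x),$$

and therefore

$$\frac{f(x_\epsilon,y)-v}{a_\epsilon}+g(x_\epsilon,y)-o(1)\le w_\epsilon\le\frac{f(x,y_\epsilon)-v}{a_\epsilon}+g(x,y_\epsilon)+o(1).\tag{4.2}$$

If $(x,y)\in S$, the left quotient is nonnegative and the right one is nonpositive. Thus

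$$g(x_\epsilon,y)-o(1)\le w_\epsilon\le g(x,y_\epsilon)+o(1)\qquad\text{for }(x,y)\in S.\tag{4.3}$$

*Step 2: cluster points.* For any fixed $(x,y)$, compactness bounds $g(x_\epsilon,y)$ from below and $g(x,y_\epsilon)$ from above. Hence $w_\epsilon=O(1)$ by (4.3), and multiplying (4.2) by $a_\epsilon$ gives

$$\limsup f(x_\epsilon,y)\le v\le\liminf f(x,y_\epsilon)\qquad\text{for all }(x,y)\in X\times Y.$$

By (2.1), every cluster point lies in $A\times B=S$.

For $(x,y)\in S$, apply (2.1) to the lsc function $(x',y')\mapsto g(x',y)-g(x,y')$. With (4.3) this gives $g(\bar x,y)\le g(x,\bar y)$. Taking $x=\bar x$, and separately $y=\bar y$, we obtain $g(\bar x,y)\le w\le g(x,\bar y)$ on $S$. This proves (i).

*Step 3: limits.* For $\eta>0$, the open set

$$\{(x,y)\mid g(x,\bar y)>w-\eta,\ \ g(\bar x,y)<w+\eta\}$$

contains $S$, hence all cluster points. It therefore contains $(x_\epsilon,y_\epsilon)$ for small $\epsilon$, since otherwise compactness would give a cluster point outside it. Now (4.3) at $(\bar x,\bar y)$ forces $g(x_\epsilon,\bar y)$, $w_\epsilon$ and $g(\bar x,y_\epsilon)$ to tend to $w$. Then (4.2) at $(\bar x,\bar y)$ forces both quotients, whose signs are known, to tend to $0$. This proves (ii) and (iii). □
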